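# Learning pure Nash equilibria with monitoring: sharp conditions on games and delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pal and La gave a learning rule that reaches a pure-strategy Nash equilibrium almost surely in interdependent games that have one, provided that delays are independent across agents, order preserving and light tailed. We first replace interdependence by a weaker condition, *trap-freeness*, which is necessary and sufficient for their rule. We then remove all three assumptions on the delays. For every growth rate, however fast, adding one local counter to the rule yields almost sure convergence in every trap-free game under all delays of that growth, even if an adaptive adversary chooses them. Two lower bounds show that this is sharp. No rule, whatever its memory, works for all finite delays. A finite-memory rule can tolerate all delays of order $g(k)$ on the $k$th action if and only if $\liminf_k g(k)/\log k=0$.

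## 1 Introduction

We study agents who play a finite game repeatedly, update at different times, and learn about one another only through delayed payoff information. The goal is for them to settle on a pure-strategy Nash equilibrium (PSNE) in finite time with probability one.

Pal and La [9] introduced a model for this problem and a rule called Reduced Simple Experimentation with Monitoring (RSEM). Their main theorem states that RSEM attains the goal in every *interdependent* game with a PSNE. It requires that the delays of different agents be independent, that actions arrive in order, and that the delays have uniformly light tails. In a networked system, however, congestion correlates delays, makes them depend on the actions taken, and can produce heavy tails. Interdependence also fails as soon as the system has two parts that do not interact.

We determine how far these hypotheses can be relaxed.

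1. *Games.* RSEM converges from every initial condition exactly in the trap-free games (Theorems 6.3 and 6.4). This class strictly contains the union of the interdependent games with a PSNE and the generalized weakly acyclic games.
2. *Delays.* For every growth bound, a variant of RSEM converges under all delays that obey it, including adversarial and reordering ones (Theorem 6.1). The agents need no clock, no identities and no knowledge of their number. One explicit variant handles all polynomially growing delays and still has finite expected convergence time under light-tailed delays.
3. *Limits.* The growth bound cannot be dropped. Every rule that satisfies the conclusion of the theorem in [9] fails in a four-agent identical-interest game under some finite deterministic delays (Theorem 6.5). For finite-memory rules the threshold is logarithmic, and RSEM attains it (Corollary 6.2).

Section 2 reviews earlier work. Sections 3 and 4 set up the game and the delays, and Section 5 defines the rule. The results are stated in Section 6, and the longer proofs are in the appendices.

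## 2 Related Literature

The closest work is [9]. From it we take the model, the RSEM updates, and the plan of spreading exploration before steering play to an equilibrium. Random search triggered by an observed change appears in Hart and Mas-Colell [5], for synchronous play with observed actions. Interdependence is due to Young [14]. Babichenko [2] shows that almost sure convergence to a PSNE cannot be guaranteed in general when agents see only their realized payoffs. As in [9], our agents also see the payoffs of their unplayed actions.

A second line of work uses paths to equilibrium. Pal and La [10] and Yongacoglu et al. [13] obtain convergence in generalizations of weakly acyclic games, and [12] treats unsynchronized learning in weakly acyclic stochastic games. Unbounded delays have been handled in continuous games under stability or concavity assumptions [6, 15]. Those results do not cover general finite games.

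Jaggard et al. [8] prove that self-independent, bounded-recall dynamics with several limit states can be kept from converging by an asynchronous schedule. Our impossibility result concerns payoff feedback and places no restriction on recall or randomization. In [7] the same authors ask what memory uncoupled dynamics need under asynchrony. Corollary 6.2 answers a question of this kind for the present model.

We borrow two further ideas. Waiting for longer and longer periods is standard under partial synchrony [3], and is related to the exploration phases of [1]. Storing messages in a channel and replaying them is the method behind the impossibility results for crashing protocols in [4, 11]. In our setting nothing crashes, and the supply of replayable action changes has to be generated by the game itself.

## 3 Learning in games

**A. Finite stage game.** The game $\mathbf G$ has agents $\mathcal P=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, and payoffs $u_i$ defined on $\mathcal A=\prod_i\mathcal A_i$. The *payoff vector* of agent $i$ at $\mathbf a\in\mathcal A$ is
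$$\mathbf I_i(\mathbf a)=\big(u_i(c,\mathbf a_{-i});\ c\in\mathcal A_i\big).$$
An action is a *best reply* to a vector if it indexes a largest entry. Thus $\mathbf a$ is a PSNE if every $a_i$ is a best reply to $\mathbf I_i(\mathbf a)$. For $J\subseteq\mathcal P$, the profile $(\mathbf b_J,\mathbf a_{-J})$ agrees with $\mathbf b$ on $J$ and with $\mathbf a$ elsewhere.

**B. Infinitely repeated game.** Let $\mathbf a(t)$ be the profile at time $t\in\mathbb N=\{1,2,\dots\}$. The *convergence time* $T^*$ is the first time from which $\mathbf a(t)$ is constant and equal to a PSNE. If there is no such time, $T^*=\infty$.

## 4 System model

We use the model of [9]. Agent $i$ chooses its $k$th action at time $T^i_k$, where $T^i_1=1$, and holds it until its next update. The inter-update time is $U^i_k=T^i_{k+1}-T^i_k\ge1$. The $k$th action reaches the system of agent $j\ne i$ at time $T^i_k+V^{i,j}_k$.

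Each system uses the most recently arrived action of every other agent, with ties broken arbitrarily. Until the first arrival from $j$, system $i$ uses an arbitrary initial condition $\bar a^i_j$. At some time in $[T^i_k,T^i_{k+1}]$, system $i$ computes the payoff vector of agent $i$ from the actions it is using. The agent receives this *feedback* at $T^i_{k+1}$.

We measure the delays by
$$D_k=\max\{U^i_\ell,\ V^{i,j}_\ell:\ \ell\le k,\ i\neq j\}.$$

Delays may depend on one another and on past actions and internal states. We require only causality. The feedback received at time $t$ involves actions chosen before $t$. Given the past and their feedback, the agents who update at $t$ randomize independently, as their rule prescribes. Delays are *exogenous* if they are independent of the initial actions and of the agents' randomization.

The delays in [9] are exogenous and satisfy the following assumptions.

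- **A1.** The delay sequences of different agents are independent.
- **A2.** All delays are finite almost surely.
- **A3.** For $i\ne j$, the arrival times $T^i_k+V^{i,j}_k$ are strictly increasing in $k$.
- **A4.** There are $\eta>0$ and $\Delta\in\mathbb N$ such that, for all $i$, $k\ge2$ and $\tau\ge0$,
$$\mathbf P\big[U^i_k\le\Delta+\tau,\ \max_{j\ne i}V^{i,j}_k\le\Delta+\tau\ \big|\ U^i_k\ge\tau,\ \text{delays of the earlier actions of } i\big]\ge\eta .$$

We assume A2 throughout. The other assumptions apply only where they are named.

## 5 Proposed Algorithm

The rule RSEM$(\mathcal N)$ has as parameters an infinite set $\mathcal N\subseteq\{2,3,\dots\}$ and constants $p\in(0,1)$ and $0<\delta\le1/\max_i|\mathcal A_i|$. Put
$$\gamma=\min\{p\delta,\ 1-p\}.$$
Each agent counts its own updates. Its $k$th update is a *revision* if $k\in\mathcal N$. At any other update it ignores the feedback and repeats its action. The original RSEM is the case $\mathcal N=\{2,3,\dots\}$.

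### 5.1 Action updates

An agent is in state $E$ (explore) or $C$ (converged). It starts in $E$ with an arbitrary action. At a revision it first updates its state. If the new state is $C$, it keeps its action. If the new state is $E$, it draws an action from a distribution that gives each action probability at least $\delta$.

### 5.2 State dynamics

Let $\mathbf I$ be the feedback received at a revision.

- If the current action is not a best reply to $\mathbf I$, the new state is $E$.
- Otherwise, an agent in $E$ stays in $E$ with probability $p$ and moves to $C$ with probability $1-p$. An agent in $C$ stays in $C$ if $\mathbf I$ equals its stored vector, and moves to $E$ if not.

The agent then stores $\mathbf I$.

### 5.3 Revision times

Let $g:\mathbb N\to\mathbb N$ be nondecreasing. Put $F(t)=(t+1)^2g(t)$ and write $F^m$ for its $m$th iterate. The gap between consecutive elements $N<N'$ of $\mathcal N$ is *wide* if $N'>F^4(N)$. We call $\mathcal N$ *$g$-patient* if it has arbitrarily long runs of consecutive wide gaps. The orbit of $2$ under $N\mapsto F^4(N)+1$ is an example.

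Wide gaps can alternate with long stretches of ordinary RSEM. Take $g(k)=\lceil k^{\log k}\rceil$, $Q_1=100$ and $Q_{s+1}=\lceil e^{\sqrt{Q_s}}\rceil$. Let $\mathcal N^*$ consist of the following, for every $s$:

- all integers in $[\sqrt{Q_s},Q_s]$;
- the iterates of $Q_s$ under $N\mapsto F^4(N)+1$ that are smaller than $\sqrt{Q_{s+1}}$.

Each fixed iterate of this map is at most $\exp((\log N)^{O(1)})$. Hence the number of iterates included tends to infinity with $s$, and $\mathcal N^*$ is $g$-patient.

## 6 Main results

Call a pair $(J,\mathbf a)$, with $J\subseteq\mathcal P$ and $\mathbf a\in\mathcal A$, *sealed* if for every $i\notin J$,
$$a_i\text{ is a best reply to }\mathbf I_i(\mathbf a),\qquad\text{and}\qquad \mathbf I_i(\mathbf b_J,\mathbf a_{-J})=\mathbf I_i(\mathbf a)\ \text{ for all }\mathbf b_J .$$
In words, the agents outside $J$ are satisfied and cannot see what $J$ does. A sealed pair is a *trap* if no profile $(\mathbf b_J,\mathbf a_{-J})$ is a PSNE.

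**Assumption 1** (Trap-freeness). *The game has no trap.*

Since $(\mathcal P,\mathbf a)$ is always sealed, a trap-free game has a PSNE. Two known classes are trap-free.

- A game is *interdependent* if for every $\mathbf a$ and every nonempty $J\subsetneq\mathcal P$ there are $i\notin J$ and $\mathbf b_J$ with $u_i(\mathbf b_J,\mathbf a_{-J})\ne u_i(\mathbf a)$. A sealed pair then has $J=\mathcal P$, or has $J=\emptyset$ and $\mathbf a$ a PSNE. So an interdependent game with a PSNE has no trap.
- A game is *generalized weakly acyclic* [13] if from every profile some path reaches a PSNE while moving only agents who are not best replying. If $(J,\mathbf a)$ is sealed, such a path from $\mathbf a$ moves only agents in $J$. So the pair is not a trap.

The inclusion of the union is strict. The bimatrix game
$$\begin{pmatrix}1,1&0,1&0,1\\1,0&1,0&0,1\\1,0&0,1&1,0\end{pmatrix}$$
is interdependent and has a PSNE, but it is not generalized weakly acyclic [13, Figure 3]. If two disjoint pairs of agents each play it, the resulting game lies in neither class. It is trap-free, because the set $J$ of a sealed pair cannot separate two partners.

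**Theorem 6.1.** *Let $\mathbf G$ be trap-free, let $g:\mathbb N\to\mathbb N$ be nondecreasing, and let $\mathcal N$ be $g$-patient. Under RSEM$(\mathcal N)$ and arbitrary causal delays, $T^*<\infty$ almost surely on the event $\{D_k=O(g(k))\}$.*

**Corollary 6.1.** *(i) For every countable family of exogenous delay laws satisfying A2, there is one set $\mathcal N$ for which $T^*<\infty$ almost surely in every trap-free game under each of these laws.*

*(ii) The set $\mathcal N^*$ gives $T^*<\infty$ almost surely in every trap-free game whenever, for some $\alpha>0$,*
$$\limsup_k\mathbf E\big[(U^i_k)^\alpha+(V^{i,j}_k)^\alpha\big]<\infty\quad\text{for all }i\ne j.$$
*This condition follows from A1–A4, and it allows infinite means.*

Both are proved in Appendix A. The next two theorems, proved in Appendix D, concern the original RSEM and the speed of convergence.

**Theorem 6.2.** *Let $\mathbf G$ be trap-free and let $c=1/\big(32n(n+1)\log(1/\gamma)\big)$. Under RSEM and arbitrary causal delays, $T^*<\infty$ almost surely on the event that $D_k\le c\log k$ for infinitely many $k$.*

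**Theorem 6.3.** *Let $\mathbf G$ be trap-free. Suppose the delays are exogenous and satisfy A1–A4, with A4 holding for $k=1$ as well. Under RSEM, $\mathbf P[T^*>t]$ decays geometrically in $t$. Under RSEM$(\mathcal N^*)$, all moments of $T^*$ are finite.*

The case $k=1$ is included because no tail bound is possible if the first delay is unrestricted.

For the converse results we need a general notion of a *rule*. Each agent has an internal state that determines its action. At each update the state is redrawn, independently of the other agents, from a discrete distribution determined by the old state and the feedback. This map may depend on $i$, $n$ and the action sets. Neither it nor the discrete law of the initial states depends on the payoff functions.

The state may record the agent's whole history. A rule has *finite memory* if only finitely many states can occur when the feedback is confined to a finite set. RSEM with a fixed exploration distribution has finite memory.

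**Theorem 6.4.** *Consider a rule under which an agent that starts at a best reply to a vector $\mathbf I$, and always receives $\mathbf I$, has positive probability of never changing its action. Every RSEM$(\mathcal N)$ is such a rule. Suppose $(J,\mathbf a)$ is a trap and all initial actions and initial conditions agree with $\mathbf a$. Then, under any delays, with positive probability no PSNE is ever played.*

*Proof.* Condition on the initial states and represent the agents' randomization by independent private seeds. With positive probability, the seed of every $i\notin J$ makes it keep $a_i$ when it is fed $\mathbf I_i(\mathbf a)$ forever. On this event, induction on time shows that every $i\notin J$ does receive $\mathbf I_i(\mathbf a)$ and does keep $a_i$. So every profile played has the form $(\mathbf b_J,\mathbf a_{-J})$. ∎

The *parity game* has four agents with actions in $\{0,1\}$. Each receives $1$ if the sum of the actions is even and $0$ otherwise. It is an interdependent game with identical interests.

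**Theorem 6.5.** *Suppose a rule has $T^*<\infty$ almost surely in every interdependent game with a PSNE, for all initial conditions and all bounded deterministic delays satisfying A3. Let $\varepsilon>0$.*

*(i) In the parity game, $\mathbf P[T^*=\infty]\ge1-\varepsilon$ for some initial conditions and some deterministic delays satisfying A1–A3.*

*(ii) If the rule has finite memory, these delays can be chosen with $D_k=O(\log k)$.*

*Moreover, even if agents may read the time $t$, no rule converges almost surely in all interdependent games with a PSNE, for all initial conditions and all deterministic delays satisfying A1–A3.*

The proof is in Appendix E. Bounded deterministic delays satisfy A1, A2 and A4, so the hypothesis asks for no more than the theorem of [9] provides.

**Corollary 6.2.** *Let $g:\mathbb N\to\mathbb N$ be nondecreasing. A finite-memory rule that converges almost surely in all trap-free games, for all initial conditions and all delays with $D_k=O(g(k))$, exists if and only if*
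$$\liminf_{k\to\infty}\frac{g(k)}{\log k}=0 .$$
*When one exists, RSEM is such a rule.*

*Proof.* If the limit inferior is zero, apply Theorem 6.2. Otherwise $\log k=O(g(k))$, and Theorem 6.5(ii) applies. ∎

## 7 Conclusion

Independence, ordering and light tails of delays are not needed for learning a PSNE with monitoring. Any growth bound fixed in advance suffices, and no single rule covers all finite delays. Unbounded memory becomes necessary at logarithmic growth.

We have not optimized the convergence time, which can be very large when $g$ grows quickly. The necessity of trap-freeness is proved for the rules described in Theorem 6.4. Theorem 6.5 concerns agents who learn about their payoffs only through feedback, as in [9].

## A Proof of Theorem 6.1

We use two lemmas, proved in Appendices B and C.

A time interval $(s,t]$ is a *round* if every agent updates in it and every action chosen by time $s$ has reached all other systems by time $t$. An interval is *complete* if it contains four consecutive rounds and a revision of every agent.

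**Lemma A.1.** *If $(s,t]$ is complete, then all feedback received after $t$ is computed from actions chosen after $s$.*

Let $K=4(n+1)$. A *window* is a deterministic sequence $1\le t_0<\dots<t_K$. It is *$M$-regular* on a sample path if its $K$ intervals $(t_{\ell-1},t_\ell]$ are complete and contain at most $M$ revisions in total.

**Lemma A.2.** *Let $\mathbf G$ be trap-free. For every window and every $M$, there is an event $S$, determined by the history up to $t_K$, such that*

*(a) $\mathbf P[S\mid\text{history up to }t_0]\ge\gamma^M$;*

*(b) if $S$ occurs and the window is $M$-regular, then $T^*\le t_K$.*

The bound in (a) is not conditioned on regularity. This is what allows the delays to react to the play.

We now prove the theorem. Since $\mathcal N$ is $g$-patient, it contains infinitely many disjoint runs $N_{-1}<N_0<\dots<N_K$ of consecutive elements with wide gaps. To each run attach the window $t_\ell=N_\ell-1$, $0\le\ell\le K$, and take $M=nK$. By Lemma A.2(a) and the conditional Borel–Cantelli lemma, almost surely $S$ occurs for infinitely many of these windows.

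Fix a sample path on which $D_k\le Bg(k)$ for all $k$, for some finite $B$. For $k\ge B$,
$$k\le T^i_k\le1+(k-1)Bg(k)\le F(k).\tag{1}$$
An action chosen by time $t$ has index at most $t$, and $t+Bg(t)\le F(t)$ for $t\ge B$. Hence $(t,F(t)]$ is a round for every $t\ge B$.

Consider a run with $N_{-1}\ge B$. By (1), $N_\ell\le T^i_{N_\ell}<N_{\ell+1}$ for $-1\le\ell<K$, and $T^i_{N_K}\ge N_K$. So every agent revises exactly once in each interval $[N_\ell,N_{\ell+1})$, $0\le\ell<K$. That interval also contains the four rounds $(F^m(N_\ell),F^{m+1}(N_\ell)]$, $0\le m\le3$. Thus all but finitely many of the windows are $M$-regular, and Lemma A.2(b) gives $T^*<\infty$. ∎

**Proof of Corollary 6.1.** (i) For the $m$th law, choose $g_m(k)\in\mathbb N$ with $\mathbf P[D_k>g_m(k)]\le2^{-k}$. Put $g(k)=\max_{m,\ell\le k}g_m(\ell)$. By the Borel–Cantelli lemma, $D_k=O(g(k))$ almost surely under each law. Any $g$-patient set will do.

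(ii) By Markov's inequality, some delay of a $k$th action exceeds $k^{2/\alpha}$ with probability $O(k^{-2})$. So $D_k=O(k^{2/\alpha})=O(k^{\log k})$ almost surely, and Theorem 6.1 applies.

Now assume A1–A4. For $k\ge2$, A4 gives $\mathbf P[U^i_k>\tau+\Delta]\le(1-\eta)\mathbf P[U^i_k\ge\tau]$. So these variables have uniformly geometric tails. Also $V^{i,j}_k<U^i_k+\Delta$ almost surely. Otherwise the event $V^{i,j}_{k+1}\le\Delta$, which has conditional probability at least $\eta$, would violate A3. The moment condition follows. ∎

## B Proof of Lemma A.1

Let $s\le s_0<\dots<s_4\le t$ be the endpoints of the four rounds. All actions chosen by $s_0$ have arrived by $s_1$. Each agent chooses an action in $(s_1,s_2]$, and this action reaches every other system in $(s_1,s_3]$. Hence, from $s_3$ on, every system uses only actions chosen after $s_0$, whatever the order of arrival.

Each agent also updates in $(s_3,s_4]$. Any feedback that it receives after $s_4$ is generated no earlier than that update, and so after $s_3$. ∎

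## C Proof of Lemma A.2

**The event $S$.** Group the $K$ intervals into $n+1$ *blocks* of four, and let $\mathbf a=\mathbf a(t_0)$. At the start of each block we assign it a *mode* and a *target* profile as functions of the history, breaking ties in a fixed way. These are devices of the proof and are unknown to the agents.

The first block has mode *spread* and target $\mathbf a$. Once a block has mode *settle*, all later blocks keep its mode and target. For any other block, let $J$ be the set of agents in state $E$ at its start.

- If $(J,\mathbf a)$ is sealed, the mode is *settle*. The target is a PSNE $(\mathbf b_J,\mathbf a_{-J})$, which exists by Assumption 1.
- Otherwise the mode is *spread*. The target is a profile $\mathbf b=(\mathbf b_J,\mathbf a_{-J})$ with $\mathbf I_i(\mathbf b)\ne\mathbf I_i(\mathbf a)$ for some $i\notin J$. If there is no such profile, the target is $\mathbf a$.

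We define when a revision is *obedient* by three cases.

1. If the agent is in $C$ and the rule keeps it there, the revision is obedient.
2. Suppose the mode is settle, the agent is in $E$ and plays its target action, and this action is a best reply to the feedback. The revision is obedient if the agent moves to $C$.
3. In every other case, the revision is obedient if the agent ends in $E$ and draws its target action.

Order the revisions by time and then by agent. Given its feedback and everything that precedes it, each revision is obedient with probability at least $\gamma$. Let $S$ be the event that the first $M$ revisions in $(t_0,t_K]$, or all of them if there are fewer, are obedient. Successive conditioning gives (a).

For (b), suppose that $S$ occurs and the window is $M$-regular. Then every revision in the window is obedient.

**One block.** Suppose that every agent in $C$ at the start of a block is playing its component of the target $\mathbf b$. An obedient agent draws only its target action, and enters $C$ only while playing it. Every agent revises in the first interval. So the profile is $\mathbf b$ from the end of that interval to the end of the block. Lemma A.1, applied to the second interval, gives
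$$\text{all feedback to agent $i$ in the last two intervals of the block equals }\mathbf I_i(\mathbf b).\tag{2}$$

**Spreading.** Statement (2) applies to the first block, with $\mathbf b=\mathbf a$. Every agent revises in its last interval, so at its end:
$$\text{every agent $i$ in $C$ plays $a_i$ and stores $\mathbf I_i(\mathbf a)$, and $a_i$ is a best reply to this vector.}\tag{3}$$
Nobody enters $C$ in a spread block, so (3) persists through such blocks. Every target agrees with $\mathbf a$ outside $J$. Hence (2) applies to every block up to and including the first settle block.

Consider a spread block other than the first. The pair $(J,\mathbf a)$ is not sealed, while (3) says that the agents outside $J$ are best replying at $\mathbf a$. Therefore $\emptyset\ne J\ne\mathcal P$, and the target satisfies $\mathbf I_i(\mathbf b)\ne\mathbf I_i(\mathbf a)$ for some $i\notin J$. By (2) and (3), this agent enters $E$ no later than its first revision in the third interval. So $J$ grows strictly. There are at most $n-1$ such blocks, and so one of the $n+1$ blocks has mode settle.

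**Settling.** Let $\mathbf b$ be the PSNE targeted by the first settle block. By (2), every agent $i$ stores $\mathbf I_i(\mathbf b)$ at the end of the third interval. Every revision in the fourth interval then falls under case 1 or case 2. At the end of the block, all agents are in $C$, play $\mathbf b$, and store their payoff vectors at $\mathbf b$.

Suppose some agent $i$ leaves $C$ later, and consider the first time this happens. By Lemma A.1, its feedback is computed from earlier actions chosen after the first interval of the block. All of these agree with $\mathbf b$. So the feedback is $\mathbf I_i(\mathbf b)$, and the rule keeps the agent in $C$. This contradiction proves (b). ∎

## D Proofs of Theorems 6.2 and 6.3

**Proof of Theorem 6.2.** For a power of two $L$, put $d_L=\lceil c\log(4L)\rceil$. Place in $(L,2L]$ a total of $\lfloor L/(4Kd_L)\rfloor$ disjoint windows whose intervals have length $4d_L$. Each contains at most $M=4nKd_L$ revisions. By the choice of $c$,
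$$\gamma^M\ge\gamma^{4nK}(4L)^{-1/2}.$$
By Lemma A.2(a), the probability that $S$ occurs for none of these windows is at most $\exp(-\Omega(\sqrt L/\log L))$. This is summable over $L$. So, almost surely, for every large $L$ the event $S$ occurs for some window in $(L,2L]$.

Suppose $D_k\le c\log k$, and choose $L$ with $2L\le k<4L$. Then $D_{2L}\le d_L$, so $(t,t+d_L]$ is a round for every $t\le2L$. All the windows in $(L,2L]$ are therefore $M$-regular. If this happens for infinitely many $k$, Lemma A.2(b) gives $T^*<\infty$. ∎

**Proof of Theorem 6.3.** Put $h=\Delta+1$. Let $\mathcal F_t$ record the delays $U^i_k$ and $V^{i,j}_k$ of all actions with $T^i_{k+1}\le t$. Let $k_i$ be the index of agent $i$'s current action at time $t$, and let $\tau_i=t+1-T^i_{k_i}$. Define
$$\mathcal E_t=\big\{U^i_{k_i}\le\Delta+\tau_i\ \text{ and }\ V^{i,j}_{k_i}\le\Delta+\tau_i\ \text{ for all }i\ne j\big\}.$$
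Beyond the earlier delays, $\mathcal F_t$ reveals only that $U^i_{k_i}\ge\tau_i$ for each $i$. So A1 and A4 give $\mathbf P[\mathcal E_t\mid\mathcal F_t]\ge\eta^n$. Also $\mathcal E_t\in\mathcal F_{t+h}$. By A3, the interval $(t,t+h]$ is a round on $\mathcal E_t$.

Cut time into slots of length $h$. Let $Q$ be large, and suppose $\mathcal N$ contains all integers in $[\sqrt Q,Q]$. Arrange the slots in $(Q/2,Q]$ into disjoint groups of $4K$ consecutive slots. By comparison with binomial variables, there is $\beta>0$, independent of $Q$, such that both of the following hold outside an event of probability $O(e^{-\beta Q})$:

- at least $\sqrt Q$ slots in $(1,Q/2]$ are rounds;
- at least $\beta Q$ of the groups consist entirely of rounds.

The first property makes every update in $(Q/2,Q]$ a revision, since its index lies in $[\sqrt Q,Q]$. Each group in the second property is then an $M$-regular window, with $M=4nKh$. The delays are exogenous, so we may condition on them and apply Lemma A.2. This gives
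$$\mathbf P[T^*>Q]\le O(e^{-\beta Q})+(1-\gamma^M)^{\beta Q}.\tag{4}$$
For RSEM, (4) holds for all large $Q$. For $\mathcal N^*$, it holds for $Q=Q_s$ with $s$ large. Since $Q_{s+1}\le2e^{\sqrt{Q_s}}$, for every $r>0$ we get
$$\mathbf E[(T^*)^r]\le Q_1^r+\sum_sQ_{s+1}^r\,\mathbf P[T^*>Q_s]<\infty.\qquad∎$$

## E Proof of Theorem 6.5

Freezing some links makes the parity game look like another game, whose only PSNE has odd parity. We arrange that the agents' entire joint history remains possible in that other game, which forces them to converge to its PSNE. We then release the links and repeat.

### E.1 Schedules

All four agents make their $k$th update at a common time $T_k$, called *step $k$*. A *schedule* gives, for each $j\ne i$, a nondecreasing unbounded sequence of *pointers* $\sigma_{ji}(k)\in\{0,\dots,k-1\}$. The feedback to agent $i$ at step $k\ge2$ uses action number $\sigma_{ji}(k)$ of agent $j$. Action number $0$ is the initial condition $\bar a^i_j$. A pointer is *fresh* at step $k$ if it equals $k-1$.

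Every schedule is realized by deterministic delays satisfying A1–A3. Take
$$T_k-T_{k-1}=2+\max_{j\ne i}\big(\sigma_{ji}(k)-\sigma_{ji}(k-1)\big).\tag{5}$$
On each link, deliver the newly required actions one per period, starting at $T_{k-1}+1$. Generate the feedback at $T_k-1$. If all pointers are fresh from some step on, these delays are bounded.

### E.2 Auxiliary games

Index the agents by $\mathbb Z_4$ and add actions modulo $2$. Define $(\Lambda x)_i=x_{i-1}+x_i+x_{i+1}$. Then $\Lambda^2$ is the identity, so $\Lambda$ is invertible. For $x\in\{0,1\}^4$, let $\mathbf G_x$ be the game in which agent $i$ receives $1$ if
$$a_i=a_{i-1}+a_{i+1}+(\Lambda x)_i,$$
and $0$ otherwise. Its only PSNE is $x$. It is interdependent, because changing one action changes the payoffs of both neighbours on the cycle.

In these games and in the parity game, every feedback vector is $(1,0)$ or $(0,1)$. We identify the vector with its best reply, and write $o_i(k)$ for the bit that agent $i$ receives at step $k$.

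Let $z(k)$ be the joint internal state after step $k$. The *fresh chain* of $\mathbf G_x$ is the Markov chain of joint states obtained when all pointers are fresh. Call a joint state $z$ *universal* if, for every $x$, it is reached with positive probability in $\mathbf G_x$ under some schedule and initial conditions. Such a schedule can be continued with fresh pointers, which gives bounded delays. The hypothesis of the theorem therefore implies:
$$\text{from a universal state, the fresh chain of $\mathbf G_x$ almost surely plays $x$ from some step on.}\tag{6}$$

A *switch* is a change between consecutive actions of an agent. Let $w_i(k)$ be the total number of switches of agents $i-1$ and $i+1$ in steps $1,\dots,k$. Let $c_i(k)$ be the number of changes in the sequence $o_i(2),\dots,o_i(k)$.

**Lemma E.1.** *Consider a history of states and feedback up to step $k$ that has positive probability in the parity game. If*
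$$c_i(\ell)\le1+w_i(\ell-1)\qquad\text{for all }i\text{ and }2\le\ell\le k,\tag{7}$$
*then $z(k)$ is universal.*

*Proof.* Fix $x$. We build a schedule under which the same history can occur in $\mathbf G_x$. For $j=i\pm1$, let $\bar a^i_j$ be the opposite of the first action of $j$. The actions numbered $0,\dots,\ell-1$ on these two links then contain $2+w_i(\ell-1)$ switches in total.

At step $\ell$, leave both pointers in place if they produce the required bit $o_i(\ell)$ in $\mathbf G_x$. Otherwise advance one of them just past its next switch, which flips the bit. By step $\ell$, at most $1+c_i(\ell)$ advances are needed. By (7), an unused switch is always available. The pointer from $i+2$ does not affect feedback in $\mathbf G_x$ and can be kept fresh.

Under this deterministic schedule, each agent receives the recorded feedback as long as the earlier states agree with the record. So the history has the same positive probability as before, namely the product of its initial and transition probabilities. ∎

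Call a state of one agent *resting* if the agent, started there and always fed the bit equal to that state's action, has positive probability of never switching. A joint state *rests at $x$* if its action profile is $x$ and all four components are resting.

**Lemma E.2.** *Let $z$ be universal.*

*(i) For every $x$, the fresh chain of $\mathbf G_x$ started at $z$ almost surely rests at $x$ at all sufficiently late steps.*

*(ii) If $z$ rests at $x$, then agent $i$, started at $z_i$ and always fed $x_i+1$, switches almost surely.*

*Proof.* As long as nobody switches in a fresh chain, each agent receives a constant bit. So the probability that nobody ever switches is the product of the four individual probabilities under these constant inputs.

(i) Suppose a state has profile $x$ but does not rest at $x$. From it, the fresh chain of $\mathbf G_x$ has probability zero of playing $x$ forever. Take a countable union over steps and states, and use (6).

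(ii) Choose $x'$ with $\Lambda x'=\Lambda x+e_i$, where $e_i$ is the $i$th unit vector. At profile $x$ in $\mathbf G_{x'}$, agent $i$ receives $x_i+1$ and every other agent $j$ receives $x_j$. Since $x'\ne x$, (6) shows that the product above is zero. The three factors with $j\ne i$ are positive, so the factor of agent $i$ is zero. ∎

### E.3 The schedule in the parity game

Fix a profile $x^0$ of odd parity, use it for all initial conditions, and put $x^r=x^{r-1}+(1,1,1,1)$. Every $x^r$ is odd, and
$$(\Lambda x^r)_i=1+x^r_{i+2}=x^{r-1}_{i+2}.\tag{8}$$
Call the links between $i$ and $i+2$ *diagonal*. The steps from step $2$ on are divided into epochs $r=1,2,\dots$. Each epoch has two phases, of deterministic positive lengths chosen below.

- **First phase.** The diagonal pointers stay where they are (at $0$ in epoch $1$), and all other pointers are fresh. The phase *succeeds* if the joint state at its last step, say step $k$, rests at $x^r$.
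- **Second phase.** All pointers equal $k$. The phase *succeeds* if every agent switches at least once during it.

All pointers are nondecreasing and unbounded, so this is a schedule.

*As long as all phases have succeeded, the next one starts from a universal state.* By Lemma E.1, it suffices to verify (7). We show that the stronger bound $c_i(\ell)\le w_i(\ell-1)$ holds throughout first phases.

The bound holds at step $2$. It persists within a first phase, because there a change of $o_i$ at step $\ell$ requires a switch of a neighbour at step $\ell-1$. Suppose that a first phase ends at step $k$ and the following second phase ends at step $k'$. The feedback is constant in the second phase, so $c_i(k')\le w_i(k-1)+1$. This gives (7) in that phase. If the phase succeeds, both neighbours of $i$ have switched in it. Hence
$$c_i(k'+1)\le w_i(k-1)+2\le w_i(k'),$$
which restores the stronger bound at the start of the next first phase.

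*Each phase succeeds with high probability if it is long enough.* Condition on the success of all earlier phases.

In the first phase of epoch $r$, the diagonal links show $x^{r-1}$. So agent $i$ receives $a_{i-1}+a_{i+1}+x^{r-1}_{i+2}$. By (8), the joint state evolves as the fresh chain of $\mathbf G_{x^r}$, and Lemma E.2(i) applies. In the second phase, all links show the odd profile $x^r$. So agent $i$ receives $x^r_i+1$, and Lemma E.2(ii) applies.

In both cases, dominated convergence over the starting state shows that the conditional failure probability tends to zero as the length of the phase grows. Choose the lengths one after another so that each phase of epoch $r$ fails with conditional probability at most $\varepsilon2^{-r-1}$. With probability at least $1-\varepsilon$, all phases succeed. Then $x^0$ and $x^1$ are both played infinitely often. This proves part (i).

### E.4 Finite memory and clocks

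Suppose the rule has finite memory, so that the chains in Lemma E.2 are finite. In part (i) of that lemma, every recurrent state accessible from $z$ must rest at $x$. The time to enter a recurrent class has a geometric tail. In part (ii), the switching time is an almost surely finite hitting time in a finite chain, so it also has a geometric tail.

There are finitely many choices of $z$ and $x$. Hence there are $C_0<\infty$ and $\lambda<1$ such that every phase of length $m$ fails with conditional probability at most $C_0\lambda^m$. Give both phases of epoch $r$ the length $m_r=\lceil C_1\log(r+1)\rceil$, with $C_1$ so large that $\sum_r2C_0\lambda^{m_r}\le\varepsilon$.

Pointers advance by more than one only at the first step of a phase, and then by $O(m_r)$. By (5), epoch $r$ lasts $O(m_r)$ periods. An action chosen in epoch $r$ has reached every system by the end of epoch $r+1$. The $k$th action is chosen no later than epoch $k$. Thus $D_k=O(\log k)$, which proves part (ii).

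Finally, suppose a rule that reads the time converged in all interdependent games with a PSNE under all deterministic delays satisfying A1–A3. Realize every schedule with $T_k=k^2$. This is possible because $2k-1$ is at least the right side of (5) for $k\ge2$. The time is then a function of the update count, which an agent can keep in its state. So (6) holds, and Sections E.2 and E.3 give delays under which the rule fails in the parity game, a contradiction. ∎
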